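# Covariance matrix estimation under Stein loss when the rank is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there are fewer observations than variables, the best multiple of the sample covariance matrix under the Stein type loss depends on the rank of the covariance matrix, which is not observed. We ask whether this estimator can be improved on without knowing the rank, and we give a necessary and sufficient condition for every sample size $n\ge2$ and dimension $p>n$. For large $n$, the boundary is $p\sim\kappa n$ with $\kappa\approx2.151$, whereas Haff type estimators only reach $p-n\sim2\sqrt{n\ln n}$. If the condition number is bounded, the boundary moves to $\ln(p/n)\sim2\sqrt{\gamma\ln n}$, with an explicit constant $\gamma$.

## 1. Introduction

Consider the $p\times n$ data matrix
$$X=BZ,\tag{1}$$
where $B$ is an unknown $p\times r$ matrix of rank $r$, the $r\times n$ matrix $Z$ has independent standard normal entries, and $n\ge2$. Put
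$$\Sigma=BB^\top,\qquad S=XX^\top,\qquad q=\min(n,r),\qquad m=\max(n,r).$$
An estimator $\hat\Sigma$ is a positive semi-definite matrix, measurable in $X$, with the same rank as $X$. Following Tsukuma (2016), we use the loss
$$\mathcal L(\hat\Sigma,\Sigma)=\operatorname{tr}(\Sigma^+\hat\Sigma)-\ln|\Lambda(\Sigma^+\hat\Sigma)|-q.\tag{2}$$
Here $\Sigma^+$ is the Moore–Penrose inverse and $\Lambda(\cdot)$ is the diagonal matrix of the $q$ largest eigenvalues. The loss is infinite if one of them vanishes. We write $R$ for the risk.

The best multiple of $S$ is $S/m$. For invertible $\Sigma$ and $S$, it was improved on by James and Stein (1961), Stein (1977), Haff (1980) and Dey and Srinivasan (1985). Tsukuma (2016) carried the James–Stein and Stein estimators over to all orderings of $n$, $p$ and $r$. Haddouche and Lu (2022) did so for the Haff type estimators. Both papers take $r$ as known. See also Chételat and Wells (2016) for $r<\min(n,p)$ under other losses.

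Whether this assumption matters depends on the case.

1. If $p\le n$, or if $\operatorname{rank}(S)<n$, then $r=\operatorname{rank}(S)$ almost surely, so nothing is assumed.
2. If $\operatorname{rank}(S)=n<p$, then $r$ may be any of $n,\dots,p$. The estimator $S/m=S/r$ and its improvements cannot be computed from the data.

We therefore ask: **can an estimator that does not use $r$ improve on $S/m$ for all ranks at once?** Call such an estimator *rank-free*. It must pay for its ignorance of $r$ out of what it gains by correcting the sample eigenvalues. To our knowledge the question has not been considered. We find three boundaries for the existence of a rank-free improvement.

| Estimators | Covariance matrices | Boundary as $n\to\infty$ |
|---|---|---|
| Haff type | all | $p-n\sim2\sqrt{n\ln n}$ |
| all | all | $p\sim\kappa n$, with $\kappa\approx2.151$ |
| all | condition number at most $K$ | $\ln(p/n)\sim2\sqrt{\gamma\ln n}$, with $\gamma=\ln\frac{\sqrt K+1}{\sqrt K-1}$ |

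The second line follows from an exact finite-sample formula, whose lower bound uses the Hunt–Stein argument (see Bondar and Milnes, 1981).

The third line draws on two known ideas. One is the unbiased estimation of $\operatorname{tr}\Sigma^s$ by cyclic products (Li, Nguyen and Woodruff, 2014; Kong and Valiant, 2017). The other is the use of Chebyshev polynomials and moment matching for the support size of a distribution (Wu and Yang, 2019). Related lower bounds for the spectrum and rank of quantum states are in Fanizza, O'Donnell and Wadhwa (2026). None of these works concerns domination. In particular, our lower bounds must cover estimators that use no estimate of $r$ and whose range differs from that of $S$.

Section 2 contains the results and their proofs. Section 3 evaluates the finite-sample condition at the sizes simulated by Haddouche and Lu (2022).

## 2. Main results

Throughout, $p>n$. Our estimators are set equal to $S/n$ when $\operatorname{rank}(S)<n$, so only the ranks $n\le r\le p$ need attention. For these, $q=n$, and we put
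$$\Delta(\hat\Sigma,\Sigma)=R(\hat\Sigma,\Sigma)-R(S/r,\Sigma).$$

For a $j\times j$ matrix $A$ with positive eigenvalues, including the case $j=1$, let $\ell(A)=\operatorname{tr}A-\ln|A|-j$. By convexity,
$$\mathcal L(\hat\Sigma,\Sigma)\ge n\,\ell\big(\operatorname{tr}(\Sigma^+\hat\Sigma)/n\big)\ge0.\tag{3}$$

Write $W=X^\top X$ and $V=Z^\top Z=X^\top\Sigma^+X$. Then $R(S/r,\Sigma)=n\ln r-E\ln|V|$. For any positive definite $n\times n$ statistic $\Phi$,
$$\Delta(X\Phi X^\top,\Sigma)=E\big[\operatorname{tr}(\Phi V)-\ln|r\Phi|\big]-n.\tag{4}$$

Let $X=HL^{1/2}U^\top$ be the singular value decomposition, with $L=\operatorname{diag}(l_1,\dots,l_n)$ and $l_1>\dots>l_n$. If $F$ is diagonal, then $HLFH^\top=X(UFU^\top)X^\top$, so (4) applies to orthogonally invariant estimators. Its first term is given by the following Stein–Haff identity.

**Proposition 1** (Tsukuma, 2016). *Let $F=\operatorname{diag}(F_1(L),\dots,F_n(L))$ be smooth, with $F_i$ and $l_i\,\partial F_i/\partial l_i$ bounded. For $r\ge n$,*
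$$E\operatorname{tr}(\Sigma^+HLFH^\top)=E\sum_{i=1}^n\Big\{(r-n+1)F_i+2l_i\frac{\partial F_i}{\partial l_i}+2\sum_{j>i}\frac{l_iF_i-l_jF_j}{l_i-l_j}\Big\}.$$

We begin with the Haff type estimators, leaving their constants free to depend on $n$ and $p$:
$$\hat\Sigma_{a,b,\alpha}=a\,(S+HL\Psi H^\top),\qquad \Psi=b\,\frac{L^{-\alpha}}{\operatorname{tr}L^{-\alpha}},\qquad a,b>0,\quad\alpha\ge1.\tag{5}$$

**Proposition 2.** *Fix $\theta>0$ and let $n$ be large. If $\theta<2$ and $p\le n+\theta\sqrt{n\ln n}$, some estimator (5) improves on $S/m$ for all ranks. If $\theta>2$ and $p\ge n+\theta\sqrt{n\ln n}$, none does.*

**Proof.** First, we show that the supremum of $\Delta$ over the matrices of rank $r$ is
$$h(r)=n\,\ell(ar)+ab(r-n+1)-\ln(1+b).$$
As in Haddouche and Lu (2022), Proposition 1 gives $E\operatorname{tr}(\Sigma^+HL\Psi H^\top)\le b(r-n+1)$, because the derivatives and difference quotients are non-positive. Since $|I+\Psi|\ge1+b$, we get $\Delta\le h(r)$.

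Conversely, take $\Sigma=\operatorname{diag}(I_{n-1},\varepsilon I_{r-n+1},0)$ and let $\varepsilon\to0$. Then $U\Psi U^\top\to b\,vv^\top$, where $v$ is a unit vector orthogonal to the first $n-1$ rows of $Z$. As $E(v^\top Vv)=r-n+1$, dominated convergence in (4) gives $\Delta\to h(r)$.

Secondly, put $d=\lfloor\theta\sqrt{n\ln n}\rfloor$ and $\mu=n+d/2$. The choice $a=1/\mu$ and $1+b=\mu/(d+1)$ gives, uniformly for $n\le r\le n+d$,
$$h(r)\le n\,\ell(r/\mu)+1-\ln\frac{\mu}{d+1}\le\Big(\frac{\theta^2}8-\frac12+o(1)\Big)\ln n.$$
This proves the first assertion. For arbitrary constants, minimizing separately in $a$ and $a(1+b)$ gives
$$\frac{h(n)+h(n+d)}2\ge(n-1)\ln(\mu+1)+\ln\Big(1+\frac d2\Big)-\frac n2\ln\{n(n+d)\}.\tag{6}$$
The right side is $(\theta^2/8-1/2+o(1))\ln n$, which proves the second. ∎

We turn to arbitrary estimators. Define
$$\mathcal E(n,p)=\inf_{\hat\Sigma}\ \sup_{\operatorname{rank}(\Sigma)\ge n}\Delta(\hat\Sigma,\Sigma),$$
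where the infimum is over all rank-free estimators. With $c_i=n-2i+1$ and a real number $\rho\in[n,p]$, let
$$\hat\Sigma_\rho=HL\operatorname{diag}\Big(\frac1{\rho+c_1},\dots,\frac1{\rho+c_n}\Big)H^\top.$$
This is the Stein type estimator of Tsukuma (2016), with $\rho$ in place of the rank. Let also
$$G(\rho)=\sum_{i=1}^n\ln\frac{\rho+c_i}{n}-n\,\frac{\rho-n}{p-n}\,\ln\frac pn,$$
and let $\rho_o$ maximize this concave function on $[n,p]$.

**Proposition 3.** *For all $p>n\ge2$,*
$$\mathcal E(n,p)=G(\rho_o),$$
*and the infimum is attained by $\hat\Sigma_{\rho_o}$. A rank-free estimator improving on $S/m$ exists if and only if $G(\rho_o)\le0$. In that case $\Delta(\hat\Sigma_{\rho_o},\Sigma)<0$ for every $\Sigma$ of rank at least $n$.*

**Proof.** First, we bound the risk of $\hat\Sigma_\rho$ as in Dey and Srinivasan (1985). The numbers $F_i=1/(\rho+c_i)$ increase with $i$, so $(l_iF_i-l_jF_j)/(l_i-l_j)<F_i$ for $j>i$. Proposition 1 and (4) give
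$$\Delta(\hat\Sigma_\rho,\Sigma)<D(r,\rho):=\sum_{i=1}^n\Big\{\frac{r-\rho}{\rho+c_i}+\ln\frac{\rho+c_i}{r}\Big\}.\tag{7}$$
The function $D$ is convex in $r$, and
$$G(\rho)=\frac{(p-\rho)D(n,\rho)+(\rho-n)D(p,\rho)}{p-n},\qquad G'(\rho)=\frac{D(p,\rho)-D(n,\rho)}{p-n}.$$
If $\rho_o$ is interior, then $D(n,\rho_o)=D(p,\rho_o)=G(\rho_o)$. If it is an endpoint, the sign of $G'$ shows that $G(\rho_o)$ is the larger of these two values. In both cases $\Delta(\hat\Sigma_{\rho_o},\Sigma)<G(\rho_o)$ for all ranks $r\ge n$.

It remains to prove that, if a rank-free estimator satisfies $\Delta\le w<\infty$ at the ranks $n$ and $p$, then $w\ge G(\rho)$ for all $\rho\in[n,p]$.

Secondly, we reduce both ranks to one experiment. Let $\mathcal T$ be the group of $n\times n$ lower triangular matrices with positive diagonal, and fix $\Theta\in\mathcal T$. Let $Z_1$, $Z_2$ and $\Gamma$ be independent standard normal matrices, the first $n\times n$ and the others $(p-n)\times n$. Denote the density of $\Gamma$ by $\varphi$, and put
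$$B_\varepsilon=\begin{pmatrix}\Theta&0\\ \Gamma\Theta&\varepsilon I_{p-n}\end{pmatrix},\qquad Z=\binom{Z_1}{Z_2},\qquad X_\Gamma=\binom{I_n}{\Gamma}\Theta Z_1,\qquad J=Z_2(\Theta Z_1)^{-1}.$$
The matrix $B_\varepsilon B_\varepsilon^\top$ has rank $p$ for $\varepsilon>0$ and rank $n$ for $\varepsilon=0$. The observation is $B_\varepsilon Z=X_{\Gamma+\varepsilon J}$.

Write $\hat\Sigma(X_\Gamma)=YY^\top$, where $Y$ is $p\times n$ with upper block $Y_1$ and lower block $Y_2$. Average the risk over $\Gamma$ and, for fixed $Z$, substitute $\Gamma-\varepsilon J$ for $\Gamma$. For $\varepsilon>0$ the averaged risk becomes
$$E\Big[\frac{\varphi(\Gamma-\varepsilon J)}{\varphi(\Gamma)}\,\ell(A_\varepsilon^\top A_\varepsilon)\Big],\qquad A_\varepsilon=\binom{\Theta^{-1}Y_1}{\varepsilon^{-1}(Y_2-\Gamma Y_1)+JY_1}.\tag{8}$$
This is at most $w+R(S/p,I_p)$. On the event $Y_2\ne\Gamma Y_1$, the integrand tends to infinity as $\varepsilon\to0$. By Fatou's lemma, that event is null.

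Hence $\hat\Sigma(X_\Gamma)=X_\Gamma\Phi X_\Gamma^\top$ almost surely, where $\Phi=\Phi(\Theta Z_1,\Gamma)$ is positive definite. We set $\Phi=I$ at the points where this representation fails. Now $\ell(A_\varepsilon^\top A_\varepsilon)=\ell(\Phi Z^\top Z)$ for every $\varepsilon$. Apply Fatou's lemma to (8) again and integrate out $Z_2$. This gives, for $r=p$,
$$w\ge E\big[\operatorname{tr}\{\Phi(Z_1^\top Z_1+(r-n)I)\}-\ln|\Phi|\big]-n-n\ln r.$$
The same inequality holds for $r=n$, by (4) with $\varepsilon=0$. The convex combination of the two with mean rank $\rho$ is
$$w+n\ln n+n\frac{\rho-n}{p-n}\ln\frac pn\ \ge\ E\,\ell(\Phi V_\rho)+E\ln|V_\rho|,\tag{9}$$
where $V_\rho=Z_1^\top Z_1+(\rho-n)I$. It holds for every $\Theta\in\mathcal T$.

Finally, we average over $\Theta$. Bartlett's decomposition gives $Z_1=TO$, with $T\in\mathcal T$ independent of the orthogonal matrix $O$. The matrix $N_T=T^\top T+(\rho-n)I$ has mean $\operatorname{diag}(\rho+c_i)$, and
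$$|V_\rho|=|N_T|,\qquad \ell(\Phi V_\rho)=\ell\big(\tilde\Phi(\Theta T,O,\Gamma)N_T\big),\qquad\tilde\Phi=O\Phi O^\top.$$

The group $\mathcal T$ is solvable, hence amenable. So there are probability laws $\pi_j$ on $\mathcal T$ such that, for $\Theta\sim\pi_j$ and each fixed $T$, the total variation distance between the laws of $\Theta T$ and $\Theta$ tends to zero. This is Reiter's condition; see Bondar and Milnes (1981).

Truncate $\ell$ at a level $C$. As $j\to\infty$, we may then replace $\Theta T$ by $\Theta$, which makes $\tilde\Phi$ independent of $T$. Thus
$$\sup_\Theta E\,\ell(\Phi V_\rho)\ge\inf_{A>0}E\min\{\ell(AN_T),C\}.$$

Let $C\to\infty$ and take near minimizers $A_C$. Along a subsequence, they either converge to a positive definite matrix or leave every compact subset of the positive definite cone. In the second case $\ell(A_CN_T)\to\infty$ almost surely. In both cases Fatou's lemma gives
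$$\sup_\Theta E\,\ell(\Phi V_\rho)\ge\inf_{A>0}E\,\ell(AN_T)=\sum_{i=1}^n\ln(\rho+c_i)-E\ln|N_T|.$$
With (9), this is $w\ge G(\rho)$. ∎

The condition has a simple form for large $n$.

**Proposition 4.** *The function $\mathcal E(n,p)$ is non-decreasing in $p$. If $n\to\infty$ and $p/n\to x\in[2,\infty)$, then*
$$\frac{\mathcal E(n,p)}n\longrightarrow\ln\frac{2}{1-x^{-2/(x-1)}}-1.\tag{10}$$
*The largest dimension that admits a rank-free improvement is therefore $(\kappa+o(1))n$, where $\kappa\approx2.151$ solves*
$$\kappa^{2/(\kappa-1)}=\frac e{e-2}.$$

**Proof.** Monotonicity holds because $\ln(p/n)/(p-n)$ decreases with $p$, while the interval $[n,p]$ grows.

Put $s=\ln x/(x-1)$. The Riemann sums $n^{-1}\sum_i\ln(y+c_i/n)$ increase in $y$ and have a continuous limit on $[1,\infty)$. So, uniformly on bounded subsets of this half-line,
$$\frac{G(ny)}n\longrightarrow\frac12\int_{-1}^1\ln(y+z)\,dz-(y-1)s.$$
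The limit is largest at $y=\coth s$, where it equals $\ln(1+\coth s)-1$. This is the value in (10).

The constraint $\coth s\le x$ reads $(x-1)\ln\{1+2/(x-1)\}\le2\ln x$. It holds for $x\ge2$, since the left side is at most $2\ln2$ on $[2,3]$ and at most $2$ everywhere. Lastly, the limit (10) is strictly increasing in $x$, is negative at $x=2$, and vanishes at $\kappa$. ∎

The lower bound in Proposition 3 uses nearly singular matrices, so one may hope to do better by excluding them. Fix $K>1$. Let $\mathcal C_K$ be the set of matrices $\Sigma$, of any rank and scale, whose largest eigenvalue is at most $K$ times their smallest positive one.

To find the boundary on $\mathcal C_K$, we first compare the laws of $W$ under two spectra. Here $\|\cdot\|_1$ is the total variation norm of a signed measure.

**Proposition 5.** *Let $1\le k\le n$ and $\lambda_0,\dots,\lambda_k\in(0,1]$. Let $N\ge4n+4$ and $m_j^\pm\ge n$ be integers. Denote by $P_\pm$ the law of $W_*+\sum_j\lambda_jW_j^\pm$, with independent $W_*\sim\mathcal W_n(N,I)$ and $W_j^\pm\sim\mathcal W_n(m_j^\pm,I)$. Put*
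$$\delta_s=\sum_{j=0}^k(m_j^+-m_j^-)\{1-(1-\lambda_j)^s\}.$$
*Then*
$$\|P_+-P_-\|_1^2\le\frac nN\max_{1\le s\le k}\delta_s^2+\Big(\frac{3n}N\Big)^{k+1}\sup_{s>k}\delta_s^2.$$

**Proof.** For a partition $\sigma$ of $s$ with at most $n$ parts, let $C_\sigma$ be the zonal polynomial, and put
$$(a)_\sigma=\prod_{(i,j)\in\sigma}\Big(a-\frac{i-1}2+j-1\Big).$$
For a positive semi-definite $\Xi$, let $M=I-(I+\Xi)^{-1}$. We use two classical facts.

- The Laguerre polynomials $\mathsf L_\sigma=L_\sigma^{(N-n-1)/2}(W_*/2)$ are orthogonal, and they satisfy (Muirhead, 1982, Section 7.6)
$$E\,\mathsf L_\sigma^2=s!\,C_\sigma(I_n)(N/2)_\sigma,\qquad E\big[\mathsf L_\sigma e^{-\operatorname{tr}(\Xi W_*)/2}\big]=(N/2)_\sigma|I+\Xi|^{-N/2}C_\sigma(M).$$
- For the Jack scalar product with parameter 2, the $s$-th power sum has squared norm $2s$. The $C_\sigma$ are orthogonal, with squared norms $s!\,C_\sigma(I_n)/(n/2)_\sigma$ (Stanley, 1989).

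By the second fact,
$$\operatorname{tr}M^s=\sum_\sigma h_\sigma C_\sigma(M),\qquad \sum_\sigma h_\sigma^2\,\frac{s!\,C_\sigma(I_n)}{(n/2)_\sigma}\le2s.$$
Reading the boxes of $\sigma$ row by row, and using that $(n+x)/(N+x)$ increases in $x$, we find
$$\frac{(n/2)_\sigma}{(N/2)_\sigma}\le\beta_s:=\prod_{i=0}^{s-1}\frac{n+2i}{N+2i}.$$
So the variables $g_s=\sum_\sigma h_\sigma\mathsf L_\sigma/(N/2)_\sigma$ are orthogonal, with $Eg_s^2\le2s\beta_s$.

The $\beta_s$ are the moments of a beta law with parameters $n/2$ and $(N-n)/2$. Summing the geometric series under this law gives, for $0\le j\le n$,
$$\sum_{s>j}\beta_s=\beta_{j+1}\frac{N+2j}{N-n-2}\le2\beta_{j+1}.$$
Also $\beta_1=n/N$ and $\beta_{k+1}\le(3n/N)^{k+1}$. Hence $g=-\sum_{s\ge1}\delta_sg_s/(2s)$ converges in $L^2$, and $Eg^2$ is at most the announced bound.

It remains to show that $\|P_+-P_-\|_1\le E|g|$. Since $I+\lambda\Xi=\{I-(1-\lambda)M\}(I-M)^{-1}$,
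$$\chi(\Xi):=-\frac12\sum_j(m_j^+-m_j^-)\ln|I+\lambda_j\Xi|=-\sum_{s\ge1}\frac{\delta_s}{2s}\operatorname{tr}M^s.$$
Let $P_*$ be the law of $W_*$. By the first fact, the Laplace transform of the signed measure $g\,P_*$ at $\Xi/2$ is $|I+\Xi|^{-N/2}\chi(\Xi)$. That of $P_+-P_-$ is the same function multiplied by
$$\int_0^1\prod_j|I+\lambda_j\Xi|^{-\{(1-z)m_j^-+zm_j^+\}/2}\,dz.$$
Wishart laws exist for all real degrees of freedom at least $n$, so this integral is the transform of a probability law $Q$. Thus $P_+-P_-=(g\,P_*)*Q$, whose norm is at most $E|g|$. ∎

**Proposition 6.** *Fix $K>1$ and $\theta>0$, and put*
$$\gamma=\ln\frac{\sqrt K+1}{\sqrt K-1},\qquad t=\theta\sqrt{\gamma\ln n}.$$
*For all large $n$, the following hold.*

*(a) If $\theta<2$ and $p\le ne^t$, the rank-free estimator (13) below satisfies $\Delta\le-n^2/(100K^2r)$ for every $\Sigma\in\mathcal C_K$ of rank $r\ge n$.*

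*(b) If $\theta>2$ and $p\ge ne^t$, every rank-free estimator has $\Delta>0$ at some $\Sigma\in\mathcal C_K$.*

**Proof.** Both parts use the even integer $k=2\lfloor\frac12\sqrt{\ln n/\gamma}\rfloor$. For any constant $C>0$,
$$k\gamma\sim t/\theta,\qquad kt\sim\theta\ln n,\qquad e^t=n^{o(1)},\qquad(Ck)^k=n^{o(1)}.\tag{11}$$
With $T_j$ the Chebyshev polynomial of degree $j$, put
$$\epsilon_j=\frac1{\cosh(j\gamma)},\qquad Q_j(x)=\epsilon_j\,T_j\Big(\frac{K+1-2Kx}{K-1}\Big).$$
Since $\cosh\gamma=(K+1)/(K-1)$, we have $Q_j(0)=1$. The roots of $Q_j$ lie in $[1/K,1]$, and $|Q_j|\le\epsilon_j$ on this interval.

**Part (a).** The estimator will be scale equivariant, so we may assume in its analysis that the largest eigenvalue of $\Sigma$ is 1. All estimates below are uniform in $\Sigma\in\mathcal C_K$ and $n\le r\le p$.

First, we estimate the rank. Take $k$ disjoint blocks $X_1,\dots,X_k$ of $n_0=\lfloor n/k\rfloor$ columns of $X$. Put $S_i=X_iX_i^\top/n_0$ and $\hat\tau_s=\operatorname{tr}(S_1\cdots S_s)$. For $s\le k$,
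$$E\hat\tau_s=\operatorname{tr}\Sigma^s,\qquad\operatorname{Var}\hat\tau_s\le2\Big(1+\frac{r+1}{n_0}\Big)^s\le2(5ke^t)^k=n^{\theta+o(1)}.\tag{12}$$

To see this, write $S_i=B(I_r+G_i)B^\top$. The $G_i$ are independent and centred, with $EG_i^2=(r+1)I_r/n_0$ and $E\operatorname{tr}^2(G_iA)\le2\|A\|_F^2/n_0$ for fixed $A$. Expanding the product gives uncorrelated terms. As $\|B^\top B\|=1$, a term with $j\ge1$ factors $G_i$ has second moment at most $(2r/n_0)\{(r+1)/n_0\}^{j-1}$. Summing yields (12).

Let $P=1-Q_{k/2}^2=\sum_{s=1}^ka_sx^s$ and $\hat x=\hat\tau_2/\hat\tau_1$. Define $\hat r$ as the point of $[n,p]$ nearest to
$$\max_{\hat x/2\le x\le2K\hat x}\ \sum_{s=1}^ka_sx^{-s}\hat\tau_s,$$
with $\hat r=n$ if $\hat x\le0$. Since $P(0)=0$ and $P\le1$, we have $\operatorname{tr}P(\Sigma/x)\le r$ for every $x>0$. At $x=1$ we also have $\operatorname{tr}P(\Sigma)\ge r(1-4e^{-k\gamma})$.

Put $\xi=(2-\theta)/4$. By (12) and Chebyshev's inequality,
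$$\max_{s\le k}|\hat\tau_s-\operatorname{tr}\Sigma^s|\le n^{1-\xi}$$
outside an event of probability at most $n^{-2\xi+o(1)}$. When this bound holds, $\hat x\in[1/(2K),2]$ for large $n$. The interval of maximization then contains 1 and lies above $1/(4K)$. Since $\sum_s|a_s|(4K)^s\le(1+4K^2)^k$, it follows that
$$|\hat r/r-1|\le4e^{-k\gamma}+(1+4K^2)^kn^{-\xi}=o(e^{-t/2}),$$
by (11) and $\theta<2$.

On the exceptional event, $u=r/\hat r$ still lies in $[e^{-t},e^t]$. As $n/r\ge e^{-t}$, we conclude that
$$E(u-1)^2=o(n/r),\qquad E\,\ell(u)=o(n/r).$$

Secondly, we correct the eigenvalues by a rule of Efron–Morris–Dey type (see Tsukuma and Kubokawa, 2020). With $\eta=1/(16K^2)$, $\bar l=\operatorname{tr}(L)/n$ and $x_i=l_i/\bar l$, the estimator is
$$\hat\Sigma=\frac1{\hat r}\,HLFH^\top,\qquad F_i=\frac1{1-\eta+\eta x_i}.\tag{13}$$
We have $F_i\le1/(1-\eta)\le2$, and $\ln|F|\ge0$ by concavity of the logarithm. Put $f=n^{-1}\sum_iF_i$ and $v=n^{-1}\sum_i(x_i-1)^2$. From
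$$F_i=1-\eta(x_i-1)+\eta^2(x_i-1)^2F_i$$
we get $0\le f-1\le2\eta^2v$.

The variable $v$ is independent of $\|Z\|_F$, and $\bar l\ge\|Z\|_F^2/(nK)$. Therefore
$$\frac{r^2}{K^2}Ev\le E(v\bar l^{\,2})\le\frac1nE\|W-(\operatorname{tr}\Sigma)I\|_F^2=(n+1)\operatorname{tr}\Sigma^2,$$
and so $Ev\le K^2(n+1)/r$.

Let $y=\operatorname{tr}(\Sigma^+HLFH^\top)/(nr)$. In Proposition 1 the derivatives are non-positive, and the difference quotients equal $(1-\eta)F_iF_j$. Using $(1-\eta)(f+1)\le2$, we obtain, for $n\ge3$,
$$\begin{aligned}
r\,Ey&\le E\{(r-n+1)f+(n-1)(1-\eta)f^2\}\\
&\le r-\eta(n-1)+2r\,E(f-1)\\
&\le r-\eta(n-1)+4\eta^2K^2(n+1)\ \le\ r-\eta n/3.
\end{aligned}$$
Moreover $|y-f|\le2n^{-1/2}\|V/r-I\|_F$, so $E(y-f)^2\le4(n+1)/r$. Since $(f-1)^2\le f-1$, this gives $E(y-1)^2=O(n/r)$.

Finally, (4) and the Cauchy–Schwarz inequality yield
$$\frac\Delta n\le E(y-1)+E\,\ell(u)+E\{(y-1)(u-1)\}\le-\Big(\frac1{48K^2}-o(1)\Big)\frac nr,$$
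which proves (a).

**Part (b).** First, we build two spectra. Write $\epsilon=\epsilon_k$. By (11) and $\theta>2$, we have $e^{-t/2}=o(\epsilon)$.

Let $1/K=\lambda_0<\dots<\lambda_k=1$ be the points where $Q_k(\lambda_j)=(-1)^j\epsilon$. Let $\nu_j$ be proportional, with a positive factor, to $1/\{\lambda_j\prod_{i\ne j}(\lambda_i-\lambda_j)\}$, and normalize so that $\sum_j|\nu_j|=1$. Then $\nu_j$ has sign $(-1)^j$.

Divided differences of order $k$ annihilate polynomials of lower degree, so $\sum_j\nu_j\lambda_j^s=0$ for $1\le s\le k$. Apply this to $Q_k(x)$ and to $x^{-1}\prod_i(1-x/\lambda_i)$. We get
$$\sum_j\nu_j=\epsilon,\qquad\sum_j\frac{\nu_j}{\lambda_j}=\epsilon\sum_i\frac1{\lambda_i}\ge K\epsilon.$$

Put
$$d=\lfloor ne^t\rfloor,\qquad N=\lfloor d/4\rfloor,\qquad m_j^\pm=n+\big\lfloor\tfrac d2\max(\pm\nu_j,0)\big\rfloor.$$
Let $\Lambda_\pm$ be the $p\times p$ diagonal matrix with $m_j^\pm$ entries equal to $\lambda_j$ for each $j$, with $N$ further entries equal to 1, and with zeros elsewhere. For large $n$, the ranks satisfy $N\le r_\pm\le d\le p$. Both matrices belong to $\mathcal C_K$, and
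$$r_+-r_-\ge\frac{d\epsilon}2-k-1,\qquad\operatorname{tr}(\Lambda_+)^+-\operatorname{tr}(\Lambda_-)^+\ge K\Big(\frac{d\epsilon}2-k-1\Big).\tag{14}$$

Consider the two priors $\Sigma=O\Lambda_\pm O^\top$, with $O$ uniform on the orthogonal group. Under them, $W$ has the laws $P_\pm$ of Proposition 5. For $s\le k$ only the rounding errors contribute to $\delta_s$, so $|\delta_s|\le k+1$. For all $s$ we have $|\delta_s|\le d$. Hence, by (11),
$$\|P_+-P_-\|_1^2\le O(k^2e^{-t})+n^{2-\theta+o(1)}\longrightarrow0.$$
Under both priors, $XW^{-1/2}$ is uniform on the Stiefel manifold and independent of $W$. We can therefore couple $(X_+,Z_+)$ and $(X_-,Z_-)$ so that $X_+=X_-$ with probability tending to one.

Secondly, we compare the conditional means $M_\pm=E(\Sigma^+\mid X_\pm,Z_\pm)$. Let $\Pi_\pm$ be the orthogonal projector on the range of $X_\pm$. The matrix $M_\pm$ commutes with every orthogonal map that fixes the columns of $X_\pm$. Also $X_\pm^\top M_\pm X_\pm=V_\pm$. Thus
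$$M_\pm=X_\pm W_\pm^{-1}V_\pm W_\pm^{-1}X_\pm^\top+\omega_\pm(I-\Pi_\pm),$$
where, on taking traces,
$$\operatorname{tr}(\Lambda_\pm)^+-Kn\le(p-n)\,\omega_\pm\le\operatorname{tr}(\Lambda_\pm)^+\le Kd.$$
Together with (14), this gives $\omega_+\ge(1+\epsilon/8)\,\omega_-$ for large $n$.

With probability at least $1-2e^{-n/2}$, the singular values of an $r\times n$ standard normal matrix lie within $2\sqrt n$ of $\sqrt r$ (Davidson and Szarek, 2001, Theorem II.13). So, with probability tending to one,
$$\|V_\pm-r_\pm I\|\le8\sqrt{nd}=o(d\epsilon).$$
By (14), this implies $V_+\ge(1+\epsilon/8)V_-$. Consequently, with probability tending to one,
$$X_+=X_-\qquad\text{and}\qquad M_+\ge(1+\epsilon/8)M_-.\tag{15}$$

Finally, take any rank-free estimator and put $u_\pm=\operatorname{tr}\{M_\pm\hat\Sigma(X_\pm)\}/n$. By (3) and Jensen's inequality, its two Bayes risks are at least $nE\,\ell(u_\pm)$.

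On the event (15) we have $u_+\ge(1+\epsilon/8)u_-$. One of $|\ln u_\pm|$ is then at least $\frac12\ln(1+\epsilon/8)$, so $\ell(u_+)+\ell(u_-)\ge c\epsilon^2$ for an absolute constant $c>0$. For large $n$, one of the two Bayes risks is thus at least $cn\epsilon^2/4$.

On the other hand, $|V|$ is distributed as a product of $\chi^2_{r-i+1}$ variables, $i=1,\dots,n$, and $E\ln\chi^2_j\ge\ln(j-2)$. For $r\ge N$ this gives
$$R(S/r,\Sigma)\le n\ln\frac r{r-n-1}=O(ne^{-t})=o(n\epsilon^2).$$
So $\Delta$ is positive somewhere in the support of one of the priors. ∎

## 3. Numerical study

The values below are evaluations of the formulas of Section 2; no simulation is involved. The table gives the limits from Proposition 4. A negative entry in the last row means that a rank-free improvement exists.

| $\lim p/n$ | 2 | $\kappa$ | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lim\rho_o/n$ | 1.667 | $e-1$ | 2.000 | 2.618 | 3.994 |
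| $\lim\mathcal E(n,p)/n$ | −0.019 | 0 | 0.099 | 0.286 | 0.608 |

Haddouche and Lu (2022) simulate two settings with $p>n$, and these fall on opposite sides of the boundary.

- For $(p,n)=(50,30)$, the right side of (6) with $d=20$ is $0.39$. So no estimator (5) improves on $S/m$ for all ranks. However, $D(30,45)=-2.50$ and $D(50,45)=-1.74$. By (7), $\hat\Sigma_{45}$ lowers the risk by more than $1.7$ at every $\Sigma$ of rank 30 to 50.
- For $(p,n)=(150,30)$, we have $G(79)=8.58$. Every rank-free estimator exceeds the risk of $S/m$ by more than $8.5$ at some $\Sigma$.

For $n=30$, a rank-free improvement exists exactly when $p\le64$. Indeed $D(30,51.25)=-0.10$ and $D(64,51.25)=-0.04$, whereas $G(51)=0.06$ for $p=65$. This agrees with $30\kappa\approx64.5$.

Proposition 6 is asymptotic only, and we make no claim about the estimator (13) at such sample sizes.
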